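# Redundant Factors in Persistent Panel Autoregressions with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers who do not know the number of interactive fixed effects are advised to fit too many. We determine when this is safe in a first-order panel autoregression. We assume iid errors with finite moments of all orders, strong factors without drift, and initial values that are zero or partialled out. Least squares is robust to every fixed number of redundant factors, uniformly over autoregressive coefficients in $[0,1]$, if and only if $\lim N/T\le 4096/(81\pi^4)\approx0.52$. For each local-to-unity coefficient and each number of redundant factors, we derive the critical ratio and the bias beyond it. At a unit root, one redundant factor causes a downward bias of more than $4/T$ once $N/T$ exceeds about $0.89$, while the standard error is of order $1/(T\sqrt N)$. The Gaussian quasi-likelihood has no such transition: its $t$-statistic is asymptotically standard normal, uniformly on $[0,1]$. Under further conditions, both the failure and the remedy extend to unbalanced panels.

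## 1 Introduction

Panels of countries, regions, or firms are exposed to common shocks that move each unit by a different amount. The interactive fixed effects (IFE) estimator of Bai (2009) controls for such shocks by fitting a low-rank factor structure by least squares, and Moon and Weidner (2017) extend its theory to dynamic models. Both take the number of factors as known. Applied work therefore leans on Moon and Weidner (2015), who show, for iid normal errors and short-memory feedback, that redundant factors leave the limiting distribution unchanged. The practical advice is to err on the side of too many factors.

Czarnowske and Stammann (2020) follow this advice in their study of unbalanced panels. Their application concerns GDP per capita in 175 countries over 51 years, with an estimated persistence of about 0.96. Their simulations contain a puzzle. In a panel autoregression with one factor, $N=100$, and $T=40$, they fit ten factors and then estimate the number of factors from the residuals. A standard information criterion finds 1.0 factors on average when the autoregressive coefficient is 0.3, and 6.2 when it is 0.9 (their Table 2). This raises the question whether overfitting is harmless for persistent outcomes. We answer it for the first-order autoregression with iid errors, strong factors without drift, and zero or partialled-out initial values.

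We have four results. First, we derive the behavior of least squares with $r$ redundant factors when $T(1-\beta)\to c\in[0,\infty]$. Below a critical value of $N/T$, redundant factors have no first-order effect. Above it, the estimator has a downward bias of order $1/T$, which is of the order of $\sqrt N$ standard errors. Second, we compute the critical value and show that its infimum over all $c$ and $r$ is $4096/(81\pi^4)$. The advice to overfit is thus uniformly valid only in panels that are almost twice as long as they are wide. Third, we show that adding the logarithms of the fitted eigenvalues to the objective, as the Gaussian quasi-likelihood does, removes the transition. This gives inference that is uniform in $\beta\in[0,1]$ and needs only an upper bound on the number of factors. Fourth, we turn to unbalanced panels. The remedy extends to finitely many observation windows. With sub-Gaussian errors and $N$ much larger than $T\log N$, the failure near a unit root occurs under every non-random missing data pattern that retains a positive share of the cells.

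Several earlier papers are related. Moon and Weidner (2015, Section 4.3) give an example with correlated errors in which redundant factors slow the rate of convergence. They also report finite-sample inefficiency in an autoregression. Our failure occurs with iid normal errors. Onatski and Wang (2021) show that principal components find spurious factors in integrated data. Here the data are correctly filtered at the true coefficient, and the estimator moves away from it in order to create such factors. The quasi-likelihood is not new. Its use in dynamic panels and its freedom from feedback bias are due to Bai (2013, 2023, 2024), and Norkutė and Westerlund (2021) study the approach near a unit root. What we add is its validity with redundant factors, uniformly in persistence. The proofs use the outlier transition of Baik, Ben Arous, and Péché (2005) and Baik and Silverstein (2006), and the local laws of Bloemendal et al. (2014) and Knowles and Yin (2017).

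Section 2 presents the results for balanced panels, and Section 3 those for unbalanced panels. Section 4 gives numerical values, and Section 5 concludes. The proofs are in the Appendix.

We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Further, $x_+=\max(x,0)$, $\mathbf 1$ is a vector of ones, $C$ is a generic constant, and wpa1 means with probability approaching one.

## 2 Estimation and Inference

### 2.1 Model, Estimator, and Assumptions

The model is

$$y_{it}=\beta\,y_{i,t-1}+\lambda_i'f_t+e_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{1}$$

In $N\times T$ matrices, $Y=\beta X+\Lambda F'+E$. There are $R^0\ge0$ factors. The researcher fits $R=R^0+r$ factors, where $r\ge0$ is fixed.

Let $y_0$ be the vector of initial values. Put $\Pi=I_N$ if $y_0=0$, and $\Pi=I_N-y_0y_0'/y_0'y_0$ otherwise. Define

$$\ell_j(b)=\mu_j\Big(\tfrac1N(Y-bX)'\,\Pi\,(Y-bX)\Big),\qquad Q_R(b)=\sum_{j>R}\ell_j(b),\qquad \hat\beta_R\in\arg\min_{b\in\mathbb R}Q_R(b).$$

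If $y_0=0$, this is the usual IFE estimator. Otherwise it is the IFE estimator that also controls for $y_{i0}$ interacted with time dummies.

**Assumption 1 (Errors and Factors).** i) The $e_{it}$ are iid draws from a fixed distribution with mean zero, variance $\sigma^2>0$, and finite moments of all orders. ii) $y_0$, $\Lambda$, and $F$ are non-random, $F'F/T=I$, and the eigenvalues of $\Lambda'\Pi\Lambda/N$ are bounded away from zero.

**Assumption 2 (Asymptotic Sequence).** i) $N,T\to\infty$ and $N/T\to\kappa^2$ with $0<\kappa<\infty$. ii) $\beta=\beta_T\in[0,1]$ and $T(1-\beta)\to c\in[0,\infty]$. iii) If $c<\infty$, then $\max_{t\le T}\|f_1+\dots+f_t\|=o(T)$.

**Remark 1 (Assumptions).**

- Random $y_0$, $\Lambda$, and $F$ that are independent of $E$ are covered by conditioning. The case $c=\infty$ includes every fixed $\beta<1$.
- Assumption 2 iii) says that the factors do not induce a drift near the unit root. It holds for stationary ergodic factors with mean zero. It excludes the incidental trends of Moon, Perron, and Phillips (2007).
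- Individual levels are allowed in the form used by Moon and Perron (2004), where $y_{it}-y_{i0}$ follows (1). This adds $(1-\beta)y_{i0}$ to the right-hand side, and $\Pi$ removes that term.

### 2.2 Asymptotic Distribution and Critical Ratio

Let $L(b)$ be the $T\times T$ matrix with entries $b^{t-t'-1}$ for $t>t'$ and zero otherwise, and put

$$a(b)^2=\|L(b)\|_F^2=\sum_{k=1}^{T-1}(T-k)\,b^{2(k-1)}.$$

We abbreviate $L=L(\beta)$ and $a=a(\beta)$. The scale $a$ is of order $\sqrt T$ for fixed $\beta<1$ and of order $T$ for $c<\infty$. With $e_i=(e_{i1},\dots,e_{iT})'$, define

$$\mathcal U=\frac1{\sigma^2a\sqrt N}\sum_{i=1}^Ne_i'Le_i,\qquad \mathcal B=\frac{\sqrt N}{aT}\operatorname{tr}(F'LF).$$

Here $\mathcal U$ is the standardized score in a panel without factors, and $\mathcal B$ is the standardized feedback (Nickell) bias from the true factors. Neither depends on $R$.

For $c<\infty$, let $\alpha=(2c-1+e^{-2c})/(4c^2)$, with $\alpha=1/2$ at $c=0$. For $h>0$ and $k\ge1$, let $\omega_k$ be the unique positive solution of

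$$\Theta(\omega):=\omega+\arctan\frac\omega c+\arctan\frac\omega{c+h}=k\pi,\tag{2}$$

where $\arctan(\omega/0)=\pi/2$. Define

$$\nu_k(h)=\frac{h(2c+h)}{c^2+\omega_k^2},\qquad \psi(\nu)=\frac{(\nu-1/\kappa)_+^2}{\nu},\qquad q(h)=\alpha h^2-\sum_{k=1}^r\psi\big(\nu_k(h)\big).\tag{3}$$

The critical value is

$$\kappa^\ast(c,r)=\inf\{\kappa>0:\ q(h)\le0\text{ for some }h>0\},$$

and we set $\kappa^\ast=\infty$ if $r=0$ or $c=\infty$.

**Theorem 1 (Least Squares).** *Let Assumptions 1 and 2 hold.*

*i) If $\kappa<\kappa^\ast(c,r)$, then*

$$\sqrt N\,a\,(\hat\beta_R-\beta)=\mathcal U-\mathcal B+o_P(1+|\mathcal B|),\qquad \mathcal U\overset d\to\mathcal N(0,1).$$

*If also $c<\infty$, then $T(\hat\beta_R-\beta)\to0$ in probability.*

*ii) If $\kappa>\kappa^\ast(c,r)$, the minimizers of $q$ form a nonempty compact set $\mathcal H\subset(0,\infty)$, and*

$$\operatorname{dist}\big(T(\beta-\hat\beta_R),\mathcal H\big)\to0\quad\text{in probability}.$$

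*The conventional homoskedastic $t$-statistic for the true $\beta$ diverges to $-\infty$.*

The function $q$ is the limit of $\{Q_R(\beta-h/T)-Q_R(\beta)\}/\sigma^2$. Understating $\beta$ by $h/T$ leaves a small multiple of a nearly integrated series in each residual, which raises the objective by $\alpha h^2$. It also gives the residual covariance matrix eigenvalues $1+\nu_k(h)$. A redundant factor can detect such an eigenvalue once $\nu_k(h)>1/\kappa$, and it then lowers the objective by $\psi(\nu_k(h))$. In wide panels the gain exceeds the cost, and the global minimum lies away from the truth.

**Theorem 2 (Critical Ratio).** *Let $\kappa_0=64/(9\pi^2)$, $0\le c<\infty$, and $r\ge1$.*

*i) $\kappa_0<\kappa^\ast(c,r)<\infty$. Moreover, $\kappa^\ast(c,r)$ is nonincreasing in $r$ and converges to $\kappa_0$ as $r\to\infty$.*

*ii) For fixed $r$, $\kappa^\ast(c,r)/c\to27/(32r)$ as $c\to\infty$.*

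*iii) $1/\kappa^\ast(0,1)=\max_{0<\omega<\pi/2}(1-\omega/\sqrt2)\tan^2\omega$, so that $\kappa^\ast(0,1)^2\approx0.89$. For $c=0$, $r=1$, and every larger $\kappa$, we have $\mathcal H\subset[4.17,\,4.39]$.*

It follows that the expansion in Theorem 1 i) holds for every fixed $r$ and every $c$ if and only if

$$\lim\frac NT\le\frac{4096}{81\pi^4}\approx0.519 .$$

### 2.3 Bias Correction

We now charge the objective for the eigenvalues that the fitted factors absorb:

$$\mathcal L_R(b)=(T-R)\log Q_R(b)+\sum_{j=1}^R\log\ell_j(b),\qquad \tilde\beta_R\in\arg\min_{|b|\le1+1/T}\mathcal L_R(b).$$

Up to an affine transformation, $\mathcal L_R$ is the concentrated negative Gaussian log-likelihood with random loadings and spherical errors (Tipping and Bishop 1999). It uses the same eigenvalues as $Q_R$.

**Theorem 3 (Uniform Inference).** *Under Assumptions 1 and 2, for every fixed $R\ge R^0$ and all $\kappa$ and $c$,*

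$$\sqrt N\,a(\tilde\beta_R)\,(\tilde\beta_R-\beta)=\mathcal U+o_P(1)\overset d\to\mathcal N(0,1).$$

Thus $\tilde\beta_R$ is first-order equivalent to pooled least squares in a panel with the same errors, zero initial values, and no factors. Every sequence in $[0,1]$ has a subsequence that satisfies Assumption 2 ii). For factors without drift, the following interval therefore has asymptotic coverage 95% uniformly in $\beta\in[0,1]$.

**Algorithm 1 (Inference on $\beta$).** Fix an upper bound $R$ on the number of factors.

- **Step 1.** Form $\Pi Y$ and $\Pi X$.
- **Step 2.** Minimize $\mathcal L_R(b)$ over $|b|\le1+1/T$ by a one-dimensional global search.
- **Step 3.** Report $\tilde\beta_R\pm1.96/\{\sqrt N\,a(\tilde\beta_R)\}$.

## 3 Unbalanced Panels

Because $\tilde\beta_R$ has no first-order bias, a panel can be split into balanced pieces and the estimates averaged.

**Corollary 1 (Cohorts).** *Suppose the units are split, independently of the errors, into a fixed number of cohorts. Cohort $g$ has $N_g$ units observed on the same $T_g+1$ consecutive dates. Suppose that, conditional on its first observations as initial values, each cohort satisfies Assumptions 1 and 2 with the common $\beta$ and at most $R$ factors. Let $\tilde\beta_g$ be the estimate from cohort $g$, and let $w_g=N_g\,a(\tilde\beta_g)^2$, computed with $T=T_g$. Then*

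$$\Big(\sum_gw_g\Big)^{1/2}\Big(\frac{\sum_gw_g\tilde\beta_g}{\sum_gw_g}-\beta\Big)\overset d\to\mathcal N(0,1).$$

This follows from Theorem 3, because the cohort scores are independent and the weights are ratio-consistent (Appendix A.2, Part 6). The observation windows need not overlap.

The failure of least squares does not depend on the shape of the panel. Let $\mathcal D$ be the set of pairs $(i,t)$ for which $y_{it}$ and $y_{i,t-1}$ are observed. Up to scale, the objective of Czarnowske and Stammann (2020) is

$$Q^{\mathcal D}_R(b)=\inf_{l_i,\,g_t\in\mathbb R^R}\ \sum_{(i,t)\in\mathcal D}\big(y_{it}-b\,y_{i,t-1}-l_i'g_t\big)^2 .$$

**Theorem 4 (Arbitrary Patterns).** *Let (1) hold with $y_0=0$, iid sub-Gaussian errors as in Assumption 1 i), and non-random, uniformly bounded $\lambda_i'f_t$. Let $\beta\le1$ with $T(1-\beta)$ bounded. Let $\mathcal D$ be non-random with $|\mathcal D|/(NT)$ bounded away from zero. Suppose $R>R^0$, $T\to\infty$, and $N/(T\log N)\to\infty$. Then there is an $\varepsilon>0$ such that, wpa1,*

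$$\inf_{|b-\beta|\le\varepsilon/T}Q_R^{\mathcal D}(b)\ \ge\ \inf_{b}Q^{\mathcal D}_R(b)+\varepsilon\sigma^2N .$$

The estimation error is therefore at least $\varepsilon/T$, however many units are added. No condition on factor strength or drift is needed. By contrast, if $R^0=0$, pooled least squares on the same data has error $O_P(1/(T\sqrt N))$.

## 4 Numerical Illustration

The numbers in this section are evaluations of the limit formulas, not simulation results.

Take a unit root with $N=175$ and $T=50$. The standard error $1/(a\sqrt N)$ is about $0.002$. With one redundant factor, Theorems 1 and 2 place the least squares estimate near $0.91$, about 40 such standard errors from the truth.

The simulation design mentioned in the introduction has $c=4$, $r=9$, and $\kappa^2=2.5$. Formula (3) gives $q(30)\approx-6$, so this design lies above the critical ratio. This suggests that the first-step estimate is far too small and leaves spurious factors in the residuals. The comparison is only indicative, because that design has stationary initial values and $t_5$ errors.

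## 5 Concluding Remarks

Near a unit root, fitting too many factors can change the rate of convergence of the IFE estimator. For the first-order autoregression with iid errors and strong factors without drift, we have located the transition exactly and shown that the quasi-likelihood avoids it.

Our results do not cover the boundary $\kappa=\kappa^\ast$, additional regressors or lags, or heteroskedastic errors. In particular, they do not show that any specific empirical estimate is biased. For general missing data patterns we have established the failure in wide panels, but not the critical ratio.

## A Appendix

The estimators are scale invariant, so we set $\sigma=1$. We write $s=1/\kappa$.

### A.1 The Limit Problem

Define

$$M=L/a,\quad S=M+M',\quad u=a(\beta-b),\quad A=I+uM,\quad K=A'A-I=uS+u^2M'M .$$

Then $\|M\|_F=1$, $\operatorname{tr}M=0$, and $\det A=1$. Put $m=1+T(1-\beta)$. Geometric sums give $\|L\|\le2T/m$ and $a^2\le2T^2/m$. Keeping only the terms with $k-1\le T/(4m)$ gives $a^2\ge T^2/(Cm)$. Hence $\|M\|\le C/\sqrt m$.

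With $U=F/\sqrt T$, we have

$$\|MU\|+\|M'U\|\to0.\tag{4}$$

For $c=\infty$ this holds because $\|M\|\to0$. For $c<\infty$, summation by parts and Assumption 2 iii) show that the entries of $LF$ and $L'F$ are uniformly $o(T)$, while $a$ is of order $T$.

Next, $A^{-1}=I-(\beta-b)L(b)$ and $L(b)=LA^{-1}$. If $|u|\|M\|\le1/2$, then $\|A^{-1}\|\le2$. Otherwise $\sqrt m\le C|u|$, so $T|\beta-b|\le C|u|\sqrt m\le Cu^2$. Since $\|L(b)\|\le eT$ for $|b|\le1+1/T$,

$$\|A^{-1}\|\le C(1+u^2)\qquad\text{for }|b|\le1+1/T.\tag{5}$$

For the rest of this subsection let $c<\infty$. Embed $\mathbb R^T$ isometrically in $L^2[0,1]$ as step functions. By dominated convergence, $L/T$ converges in Hilbert–Schmidt norm to the injective operator

$$(Jf)(t)=\int_0^te^{-c(t-t')}f(t')\,dt',$$

whose squared Hilbert–Schmidt norm is $\alpha$. Thus $a/T\to\sqrt\alpha$. For fixed $u$ and $h=u/\sqrt\alpha$, the matrix $K$ converges in the same norm to $\mathcal K_h=h(J+J^\ast)+h^2J^\ast J$.

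For any real $h$, let $\nu_k(h)$ be the $k$-th largest positive eigenvalue of $\mathcal K_h$, or zero if there is none. Define $q(h)$ as in (3), with $\psi(0)=0$. This function is continuous. The eigenvalues $\nu$ of $K$ satisfy $\sum\{\nu-\log(1+\nu)\}=\operatorname{tr}K-\log\det A'A=u^2$, and all terms are nonnegative. Therefore

$$\sum_{k\ge1}\{\nu_k(h)-\log(1+\nu_k(h))\}\le\alpha h^2.\tag{6}$$

*Eigenvalues.* Put $g=Jf$, so that $g(0)=0$ and $f=\dot g+cg$. Then

$$\langle f,\mathcal K_hf\rangle=h(2c+h)\|g\|^2+h\,g(1)^2,\qquad \|f\|^2=\|\dot g\|^2+c^2\|g\|^2+c\,g(1)^2.\tag{7}$$

Let $h>0$ and $H^2=h(2c+h)$. By (7), every eigenvalue $\nu$ is positive and satisfies $c^2\nu<H^2$. The eigenvalue equations are

$$\nu(c^2g-\ddot g)=H^2g,\qquad \nu\{\dot g(1)+cg(1)\}=hg(1).$$

Thus $g(t)=\sin\omega t$ and $\nu=H^2/(c^2+\omega^2)$ with $\omega>0$. The boundary condition becomes $\operatorname{Im}\{e^{i\omega}(c+i\omega)(c+h+i\omega)\}=0$, which is (2). This confirms the formula for $\nu_k(h)$ in (3).

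The functional $f\mapsto g(1)$ has squared norm $1-2c\alpha>0$. Hence (7) also gives $\operatorname{tr}\mathcal K_h=h+\alpha h^2$ and $\nu_1(h)\ge(1-2c\alpha)h$.

*Sign of $q$.* If $h<0$, then $\mathcal K_h\le h^2J^\ast J$ by (7). Since $J$ has infinite rank and $\psi(\nu)\le\nu$, we get $q(h)>0$.

If $h>0$, then $q(h)=\alpha h^2$ whenever $h+\alpha h^2\le s$. Moreover, since $\omega_k\le k\pi$,

$$q(h)\ge\sum_{k>r}\nu_k(h)-h\ge\frac{h^2}{c^2+(r+1)^2\pi^2}-h .$$

So $q(h)\le0$ with $h>0$ forces $h$ and $s$ to be bounded. If $\kappa$ is bounded, it also forces $h$ away from zero. For $r\ge1$, the lower bound on $\nu_1$ shows that $q(h)<0$ for some small $h$ and large $\kappa$. Hence $0<\kappa^\ast<\infty$, and the infimum that defines $\kappa^\ast$ is attained. Finally, $\psi(\nu)$ is nondecreasing in $\kappa$, and strictly increasing where it is positive. We conclude that

$$\kappa<\kappa^\ast\ \Rightarrow\ q(h)>0\text{ for all }h\ne0,\qquad\qquad \kappa>\kappa^\ast\ \Rightarrow\ \min_hq(h)<0,\tag{8}$$

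and that in the second case the minimizers form a compact subset of $(0,\infty)$.

### A.2 Proofs of Theorems 1 and 3

The proof has six parts. Part 1 states the random matrix results that we use, and Part 2 separates the true factors. Parts 3 and 4 study the redundant eigenvalues for small and for bounded $u$. Part 5 excludes large $u$, and Part 6 concludes.

Let $\Gamma=\Pi\Lambda F'$ and $Z=\Gamma+\Pi E$. Solving (1) gives $\Pi X=ZL'$, and hence

$$\Pi(Y-bX)=ZA'.$$

We regard $\ell_j$, $Q_R$, and $\mathcal L_R$ as functions of $u$.

**Part 1.** Let $W=E'E/N$, $z_+=(1+\sqrt{T/N})^2$, and $\eta=N^{-3/5}$. The following facts hold under Assumptions 1 i) and 2 i).

- **(R1)** For fixed $k$, $\mu_k(W)=z_++o_P(\eta)$.
- **(R2)** Wpa1, $\mathcal R=(z_++\eta-W)^{-1}$ is positive definite, $\max_t\mathcal R_{tt}\le C$, and $\mathbf 1'\mathcal R\mathbf 1\le CT$.
- **(R3)** Fix $z>(1+s)^2$. For non-random unit vectors $w,\tilde w\in\mathbb R^T$ and $v\in\mathbb R^N$,
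$$\tilde w'W(z-W)^{-1}w=\tau(z)\,\tilde w'w+o_P(1),\qquad v'E(z-W)^{-1}w=o_P(\sqrt N).$$
Here $\tau$ is the decreasing function determined by $\tau\big((1+\nu)(1+s^2/\nu)\big)=1/\nu$ for $\nu>s$.

(R1) follows from Theorem 2.10 of Bloemendal et al. (2014). (R2) and the first part of (R3) follow from their Theorem 2.5 and Remark 2.7. The second part of (R3) is the off-diagonal block of the anisotropic law of Knowles and Yin (2017, equation (1.5) and Section 3) with identity covariance. That law extends to real $z$ outside the spectrum because the resolvent is Lipschitz there.

**Part 2.** Let $V$ be an orthonormal basis of the column space of $\Gamma$. Let $V_+$ be $V$ augmented by $y_0/\|y_0\|$ if $y_0\ne0$, and $V_+=V$ otherwise. Then

$$Z'Z/N=\Phi\Phi'+W_1,\qquad \Phi=Z'V/\sqrt N,\qquad W_1=W-E'V_+V_+'E/N .$$

The $R^0$ singular values of $\Phi$ are at least $\sqrt T/C$ wpa1. Let $\hat U$ be an orthonormal basis of the leading $R^0$-dimensional eigenspace of $Z'Z/N$, and let $\hat P=\hat U\hat U'$. Write

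$$Z'Z/N=\hat UD\hat U'+W_0,\qquad W_0\hat U=0 .$$

Then $\|W_0\|\le\|W\|$, and the eigenvalues of $D$ are at least $T/C$ wpa1.

Because $(I-\hat P)\Phi\Phi'=W_0-(I-\hat P)W_1$ is bounded in probability, $\|(I-\hat P)\Phi\|=O_P(T^{-1/2})$. It follows that $(I-\hat P)\Gamma'V/\sqrt N=O_P(1)$, and therefore $\|(I-\hat P)U\|=O_P(T^{-1/2})$. We can thus choose the basis so that $\hat U=U+\Delta$ with $\|\Delta\|=O_P(T^{-1/2})$. Furthermore,

$$W_0=(I-\hat P)W_1(I-\hat P)+\Delta_0,\qquad \operatorname{rank}\Delta_0\le R^0,\qquad\|\Delta_0\|=O_P(1/T).\tag{9}$$

Put $\xi=\operatorname{tr}(WM)=\mathcal U/\sqrt N$ and $\zeta=\operatorname{tr}(U'MU)=\mathcal B/\sqrt N$. We have $\xi=O_P(N^{-1/2})$, and $\zeta\to0$ by (4). We claim that

$$\operatorname{tr}(\hat U'M\hat U)=\zeta+o_P(N^{-1/2}),\qquad \operatorname{tr}(W_0M)=\xi-\zeta+o_P(N^{-1/2}).\tag{10}$$

The first statement follows from (4) and the bound on $\Delta$. For the second, let $\Xi=W_1-I$. Second moments give

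$$\|B_1\Xi B_2\|_F=O_P\big(\|B_1\|_F\|B_2\|_F/\sqrt N\big)$$

for non-random $B_1$ and $B_2$. They also give $\operatorname{tr}(\Xi M)=\xi+O_P(1/N)$, since each column of $E'V_+$ has independent standardized entries and $M$ is strictly triangular. By (9),

$$\operatorname{tr}(W_0M)=\operatorname{tr}(\Xi M)-\operatorname{tr}(\hat U'M\hat U)-\operatorname{tr}(\hat U'\Xi S\hat U)+\tfrac12\operatorname{tr}(\hat U'\Xi\hat U\,\hat U'S\hat U)+O_P(1/T).$$

In the third term, $U'\Xi SU$ and $\Delta'\Xi SU$ are $o_P(N^{-1/2})$ by (4), while $U'\Xi S\Delta$ and $\Delta'\Xi S\Delta$ are $O_P(1/N)$. In the fourth, $\hat U'\Xi\hat U=O_P(N^{-1/2})$ and $\hat U'S\hat U=o_P(1)$. This proves (10). Likewise, (4), (9), and second moments give $\operatorname{tr}(W_0M'M)=1+o_P(1)$ and $\operatorname{tr}W_0=T+O_P(1)$.

Now let $u$ range over a bounded set. All remainders below are uniform in $u$, and $o_P(u^2)$ means $u^2o_P(1)$. The $\ell_j(u)$ are the eigenvalues of

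$$A\hat UD\hat U'A'+AW_0A'.$$

Split this matrix into blocks using the projector $P_u$ onto the columns of $A\hat U$. By (4), $\|K\hat U\|=|u|\,o_P(1)$. Since $W_0^{1/2}A'A\hat U=W_0^{1/2}K\hat U$,

$$\|W_0^{1/2}A'P_u\|=|u|\,o_P(1).\tag{11}$$

With $\Sigma_u=I+\hat U'K\hat U$, the leading block is $\Sigma_u^{1/2}D\Sigma_u^{1/2}+o_P(u^2)$. The off-diagonal block has norm $|u|\,o_P(1)$. The remaining block is bounded in probability, and we denote its eigenvalues by $\tilde\ell_k(u)$.

Deleting the off-diagonal block of a symmetric matrix changes each eigenvalue by at most the squared norm of that block, divided by the gap between the spectra of the diagonal blocks (Li and Li 2005). Here the gap is at least $T/C$ wpa1. Using (10) and (11), and expanding $\log\det\Sigma_u$, we obtain

$$Q_{R^0}(u)-Q_{R^0}(0)=u^2+2u(\xi-\zeta)+o_P\big(u^2+|u|N^{-1/2}\big),\tag{12}$$

$$\sum_{j\le R^0}\log\frac{\ell_j(u)}{\ell_j(0)}=2u\zeta+o_P\big(u^2+|u|N^{-1/2}\big),\tag{13}$$

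$$\ell_{R^0+k}(u)=\tilde\ell_k(u)+o_P(u^2).\tag{14}$$

Interlacing gives $\mu_{2R^0+1+k}(W)\le\tilde\ell_k(0)\le\mu_1(W)$. By (R1), $\tilde\ell_k(0)=z_++o_P(\eta)$ for fixed $k$.

**Part 3.** We first show that, for every non-random symmetric matrix $B$,

$$\|\mathcal R^{1/2}B\mathcal R^{1/2}\|=O_P\Big(\|B\|_F+\sum_t|B_{tt}|\Big).\tag{15}$$

Let $\mathcal A$ be the event in (R2). On $\mathcal A$, the diagonal of $B$ contributes at most $\sum_t|B_{tt}|\mathcal R_{tt}\le C\sum_t|B_{tt}|$. We may therefore assume that $B$ has zero diagonal. Then

$$\mathbb E\big[1_{\mathcal A}\|\mathcal R^{1/2}B\mathcal R^{1/2}\|_F^2\big]=\sum_{i\ne j}\sum_{k\ne l}B_{ij}B_{kl}\,\mathbb E[1_{\mathcal A}\mathcal R_{jk}\mathcal R_{li}].$$

The columns of $E$ are exchangeable, and $\mathcal A$ is invariant under their permutation. Each expectation on the right therefore depends only on which indices coincide.

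Let $\mathcal R^\circ$ be the off-diagonal part of $\mathcal R$. On $\mathcal A$ we have $\|\mathcal R\|_F\le\operatorname{tr}\mathcal R\le CT$ and $\|\mathcal R\mathbf 1\|^2\le\|\mathcal R\|\,\mathbf 1'\mathcal R\mathbf 1\le CT^2$. Hence the following sums over distinct indices are all $O(T^2)$:

$$\sum\mathcal R_{ji}\mathcal R_{li}=\|\mathcal R^\circ\mathbf 1\|^2-\|\mathcal R^\circ\|_F^2,$$

$$\sum\mathcal R_{jj}\mathcal R_{li}=(\operatorname{tr}\mathcal R)\,\mathbf 1'\mathcal R^\circ\mathbf 1-2\sum_j\mathcal R_{jj}(\mathcal R^\circ\mathbf 1)_j,$$

$$\sum\mathcal R_{jk}\mathcal R_{li}=(\mathbf 1'\mathcal R^\circ\mathbf 1)^2-4\|\mathcal R^\circ\mathbf 1\|^2+2\|\mathcal R^\circ\|_F^2 .$$

The expectations with two, three, and four distinct indices are thus $O(1)$, $O(T^{-1})$, and $O(T^{-2})$. The total is at most

$$C\|B\|_F^2+\frac CT\sum_i\Big(\sum_j|B_{ij}|\Big)^2+\frac C{T^2}\Big(\sum_{i,j}|B_{ij}|\Big)^2\le C\|B\|_F^2,$$

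which proves (15).

Let $|u|\le\varepsilon_N$ for an arbitrary sequence $\varepsilon_N\to0$. Write $(A'A)^{-1}=I-G$, so that $G=K-K(I+K)^{-1}K$. Then

$$|x'Gx|\le|u|\,|x'Sx|+Cu^2\,x'(S^2+M'M)x .$$

The matrix $S$ has zero diagonal and $\|S\|_F^2=2$. The matrix $S^2+M'M$ is positive semidefinite with trace 3. By (15), there is a $\rho=O_P(1)$ such that, wpa1,

$$|x'Gx|\le\rho\,|u|\ x'(z_++\eta-W)x\qquad\text{for all }x\text{ and }|u|\le\varepsilon_N.\tag{16}$$

The substitution $x=A'y$ shows that the $\tilde\ell_k(u)$ are the min-max values of $x'W_0x/x'(I-G)x$ over $x\perp\hat U$. Let $z_0=z_++\eta+\|\Delta_0\|$. For unit $x\perp\hat U$, (9) and $W_1\le W$ give $x'(z_++\eta-W)x\le z_0-x'W_0x$. Hence, by (16),

$$z_0-\frac{x'W_0x}{1-x'Gx}=\frac{z_0-x'W_0x-z_0\,x'Gx}{1-x'Gx}=\{1+O_P(|u|)\}\,(z_0-x'W_0x),$$

uniformly in $x$. The min-max principle yields $z_0-\tilde\ell_k(u)=\{1+O_P(|u|)\}\{z_0-\tilde\ell_k(0)\}$. Since $z_0-\tilde\ell_k(0)=O_P(\eta)=o_P(N^{-1/2})$, (14) gives, for fixed $k$,

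$$\ell_{R^0+k}(u)-\ell_{R^0+k}(0)=o_P\big(u^2+|u|N^{-1/2}\big)\qquad\text{for }|u|\le\varepsilon_N.\tag{17}$$

**Part 4.** We show that, for fixed $k$ and uniformly over bounded $u$,

$$\ell_{R^0+k}(u)=(1+s)^2+\psi\big(\nu_k(u/\sqrt\alpha)\big)+o_P(1),\tag{18}$$

where the $\psi$ term is absent if $c=\infty$. By (11) and (14),

$$\ell_{R^0+k}(u)=\mu_k(AW_0A')+o_P(1)=\mu_k\big(W_0+W_0^{1/2}KW_0^{1/2}\big)+o_P(1).$$

If $c=\infty$, then $\|K\|\to0$ and (18) follows.

Let $c<\infty$. The last eigenvalue is Lipschitz in $u$ with an $O_P(1)$ constant, so it suffices to treat fixed $u$. We use the standard finite-rank argument (see Benaych-Georges and Nadakuditi 2011). Choose $\delta\in(0,s)$ that is not the modulus of an eigenvalue of $\mathcal K_h$. Let $K_\delta$ retain the eigenvalues of $K$ with modulus above $\delta$. Their number is eventually constant, and they converge to the corresponding eigenvalues of $\mathcal K_h$. Replacing $K$ by $K_\delta$ costs at most $\delta\|W\|$.

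Let $w$ be a retained unit eigenvector. Since $\|KU\|\to0$, we have $U'w\to0$. Fix $z>(1+s)^2$ and put $x=(z-W)^{-1}w$. By (R3), the vectors $U'Wx$, $U'x=U'(w+Wx)/z$, and $V_+'Ex/\sqrt N$ are $o_P(1)$. With (9), this gives $\|(W_0-W)x\|=o_P(1)$. By the resolvent identity and (R3), the matrix $\Psi=W_0(z-W_0)^{-1}$ therefore satisfies

$$\tilde w'\Psi w=\tau(z)\,\tilde w'w+o_P(1)$$

for all retained eigenvectors $w$ and $\tilde w$.

By Sylvester's law of inertia, the number of eigenvalues of $W_0+W_0^{1/2}K_\delta W_0^{1/2}$ above $z$ equals the number of eigenvalues of $\Psi^{1/2}K_\delta\Psi^{1/2}$ above one. Except for finitely many $z$, this number is $\#\{j:\nu_j(h)\tau(z)>1\}$ wpa1. By interlacing, the $k$-th eigenvalue is also at least $(1+s)^2-o_P(1)$. For $\nu>s$ we have $(1+\nu)(1+s^2/\nu)=(1+s)^2+\psi(\nu)$. Letting $\delta\to0$ proves (18).

**Part 5.** Let $k=2R+R^0+1$. There is a $c_0>0$ such that

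$$\sum_{j>k}\mu_j(MWM')\ge c_0\quad\text{wpa1}.\tag{19}$$

If $c=\infty$, the trace of $MWM'$ tends to one and its norm to zero. If $c<\infty$, the $(k+1)$-th singular value of $M$ has a positive limit, and $W$ compressed to the leading $k+1$ right singular vectors of $M$ converges to the identity.

Because $Z-E$ has rank at most $R^0+1$, we have $Q_R(u)\ge\min_P\operatorname{tr}\{(I-P)AWA'\}$, where $P$ ranges over projectors of rank $k$. Also $Q_R(0)\le\operatorname{tr}W$. Expanding $AWA'$ gives, wpa1 and for all real $u$,

$$Q_R(u)-Q_R(0)\ge c_0u^2-2|u|\big(|\xi|+k\|W\|\big)-k\|W\|.$$

The minimizer $\hat u$ of $Q_R$ is therefore bounded wpa1.

For $\mathcal L_R$, we use $\ell_j(u)\ge\ell_j(0)/\|A^{-1}\|^2$, the bound (5), and $Q_R(0)=T+O_P(1)$. Wpa1, for all admissible $u$ with $|u|$ above a large constant,

$$\mathcal L_R(u)-\mathcal L_R(0)\ge C^{-1}\min(u^2,T)-C\log(2+u^2).$$

Admissible values satisfy $|u|\le3T$, so the right-hand side is positive once $|u|$ and $T$ are large. The minimizer $\tilde u$ of $\mathcal L_R$ is thus also bounded wpa1.

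**Part 6.** The variables $e_i'Me_i$ are iid with mean zero and variance one. Their fourth moments are bounded by Burkholder's inequality. Lyapunov's theorem gives $\mathcal U\overset d\to\mathcal N(0,1)$.

*Theorem 1.* By (12) and (18), $Q_R(u)-Q_R(0)$ converges in probability, uniformly on bounded sets. The limit is $q(u/\sqrt\alpha)$ if $c<\infty$ and $u^2$ if $c=\infty$.

If $\kappa>\kappa^\ast$, then Part 5, (8), and $a/T\to\sqrt\alpha$ give the stated convergence to $\mathcal H$. The conventional standard error is $\{Q_R(\hat u)/T\}^{1/2}=O_P(1)$ divided by the Frobenius norm of $\Pi X$ after projecting out the estimated factors and loadings. That residualized matrix differs from $EL'$ by a matrix of rank at most $k$. By (19), the standard error is $O_P(1/(T\sqrt N))$, so the $t$-statistic diverges to $-\infty$.

If $\kappa<\kappa^\ast$, the limit is uniquely minimized at zero, so $\hat u=o_P(1)$. For $c<\infty$ this gives $T(\hat\beta_R-\beta)=o_P(1)$. On shrinking neighborhoods of zero, (12) and (17) give

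$$Q_R(u)-Q_R(0)=u^2+2u(\xi-\zeta)+o_P\big(u^2+|u|N^{-1/2}\big).\tag{20}$$

Comparing $\hat u$ with zero shows that $\hat u=O_P(|\zeta|+N^{-1/2})$. Comparing it with $\zeta-\xi$ then shows that $\hat u=\zeta-\xi+o_P(|\zeta|+N^{-1/2})$. Multiplying by $-\sqrt N$ completes the proof.

*Theorem 3.* For bounded $u$,

$$\mathcal L_R(u)-\mathcal L_R(0)=\{1+O_P(1/T)\}\{Q_R(u)-Q_R(0)\}+\sum_{j\le R}\log\frac{\ell_j(u)}{\ell_j(0)}.\tag{21}$$

By (12), (13), and (18), the uniform limit is $u^2$ if $c=\infty$. If $c<\infty$, it is

$$\alpha h^2-\sum_{k\le r}\bar\psi(\nu_k(h)),\qquad \bar\psi(\nu)=\psi(\nu)-\log\Big(1+\frac{\psi(\nu)}{(1+s)^2}\Big).$$

The function $\bar\psi$ vanishes on $[0,s]$. For $\nu>s$, differentiation gives

$$\frac{d\bar\psi}{d\nu}=\frac\nu{1+\nu}-\frac{s^4}{\nu^2(\nu+s^2)}.$$

Hence $\bar\psi(\nu)<\nu-\log(1+\nu)$ for all $\nu>0$. By (6), the limit is positive for every $h\ne0$, whatever the values of $r$ and $\kappa$. So $\tilde u=o_P(1)$.

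On shrinking neighborhoods we insert (13), (17), and (20) into (21). The terms in $\zeta$ cancel:

$$\mathcal L_R(u)-\mathcal L_R(0)=u^2+2u\xi+o_P\big(u^2+|u|N^{-1/2}\big).$$

The point $u=-\xi$ is admissible wpa1, since $|\xi|/a=o_P(m/T)$ and $1+1/T-\beta=m/T$. As before, $\tilde u=-\xi+o_P(N^{-1/2})$. Finally, $L(b)=LA^{-1}$ implies $a(\tilde\beta_R)/a=1+O_P(|\tilde u|)=1+o_P(1)$. ∎

### A.3 Proof of Theorem 2

**Part i).** Monotonicity in $r$ is immediate, and finiteness was shown in A.1. Let $\chi(\nu)=\nu-\psi(\nu)$. This equals $\nu$ for $\nu\le s$ and $2s-s^2/\nu$ for $\nu\ge s$. For $h>0$, the trace formula gives

$$\alpha h^2-\sum_{k\ge1}\psi(\nu_k)=\sum_{k\ge1}\chi(\nu_k)-h.\tag{22}$$

The left-hand side is the decreasing limit of $q(h)$ as $r\to\infty$. With $H^2=h(2c+h)$ and the positive measure $d\varpi(v)=-d\chi(H^2/v^2)$, direct integration gives

$$\int_0^\infty\chi(H^2/v^2)\,dv=\int_0^\infty v\,d\varpi=\frac83\sqrt s\,H,\qquad\int_0^\infty\frac{d\varpi}v=\frac{8s^{3/2}}{3H}.\tag{23}$$

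Put $s_0=1/\kappa_0=9\pi^2/64\approx1.388$, so that $\frac83\sqrt{s_0}=\pi$.

Suppose first that $s<s_0$. Since $\omega_k\ge(k-1)\pi$ and $H\le h+c$, comparison with the integral gives

$$\sum_k\chi(\nu_k)\le2s+\sqrt{s/s_0}\,(h+c).$$

This is below $h$ for large $h$. By (22), $q(h)<0$ for such an $h$ and all large $r$. Hence $\lim_r\kappa^\ast(c,r)\le\kappa_0$.

Now let $s=s_0$. We show that $q(h)>0$ for all $h>0$, $c$, and $r$. Since the infimum that defines $\kappa^\ast$ is attained, this proves $\kappa^\ast>\kappa_0$.

*Case $\nu_1\le12$.* We have $\chi(\nu)>\log(1+\nu)$ on $(0,12]$. Indeed, the difference starts at zero, first increases and then decreases, and at $\nu=12$ it exceeds $2.61-2.57$. Thus $\psi(\nu_k)<\nu_k-\log(1+\nu_k)$ for all $k$, and (6) gives $q(h)>0$.

*Case $\nu_1>12$.* From $\nu_1\le h+h^2/2$ we get $h>4$. From $c^2\nu_1<H^2$ we get $c^2<H^2/12$. Since $(c+h)^2=H^2+c^2$, this implies $h>2.6c$ and $(c+h)^2<\frac{13}{12}H^2$.

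Let $\varphi(\omega)=\chi(H^2/(c^2+\omega^2))$ and $p=-d\varphi/d\omega$. The continuous function $p$ first increases linearly from zero and is then proportional to $\omega/(c^2+\omega^2)^2$. It is unimodal and at most $2s^{3/2}/H$. By (2),

$$\sum_k\chi(\nu_k)=\int_0^\infty p(\omega)\,\lfloor\Theta(\omega)/\pi\rfloor\,d\omega .$$

Write $\lfloor x\rfloor=(x-\frac12)+(\frac12-\{x\})$, where $\{x\}$ is the fractional part. The second summand has the primitive $\{x\}(1-\{x\})/2$, which lies in $[0,1/8]$. After integration by parts, its contribution is at least $-1/8$ times the positive variation of $\pi p/\dot\Theta$. Since $p$ is unimodal and $1/\dot\Theta$ is increasing and at most one, this variation is at most $\pi\max p$. The contribution is therefore at least

$$-\frac{\pi s^{3/2}}{4H}\ge-\frac{1.3}H .$$

For the first summand, put $v=\sqrt{c^2+\omega^2}$. Then

$$\Theta-\frac\pi2=\omega-\arcsin\frac cv+\arctan\frac\omega{c+h}\ \ge\ \Big(v-\frac{c^2+\pi c/2}v\Big)+\arctan\frac\omega{c+h}.$$

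We have $p\,d\omega=d\varpi(v)$ on $v\ge c$. The term in parentheses is negative for $v<c$, so extending its integral to $(0,\infty)$ gives a lower bound. By (23), it contributes at least $H-s(c^2+\pi c/2)/H$.

For the arctangent, we integrate by parts and use $\chi(\nu)\ge2s-s^2/\nu$. Its contribution is

$$\frac1\pi\int_0^{\pi/2}\varphi\big((c+h)\tan\theta\big)\,d\theta\ \ge\ \frac1\pi\int_0^{\pi/4}\Big\{2s-s^2\Big(\frac{13}{12}\sec^2\theta-1\Big)\Big\}d\theta=\frac s2-\frac{s^2}\pi\Big(\frac{13}{12}-\frac\pi4\Big)>\frac12 .$$

We add the three bounds and use $H(H-h)\ge ch$ and $H>4$:

$$H\Big\{\sum_k\chi(\nu_k)-h\Big\}\ge c\,(h-1.4c-2.2)+0.7 .$$

Subject to $h\ge\max(4,2.6c)$, the first term is smallest at $c=20/13$, where it exceeds $-0.55$. So (22) is positive, and $q(h)>0$ for every $r$.

**Part ii).** Let $s=x/c$ with $x>0$ fixed, and let $c\to\infty$, so that $c\alpha\to1/2$. If $q(h)\le0$ with $h>0$, then $\alpha h^2\le r\nu_1$ and $\nu_1>s$. Since $\nu_1\le h(2c+h)/c^2$, such $h$ lie in a fixed compact subset of $(0,\infty)$. Uniformly on compact subsets, $c\nu_k(h)\to2h$ for $k\le r$, and so

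$$c\,q(h)\to\frac{h^2}2-r\,\frac{(2h-x)_+^2}{2h}.$$

The maximum of $(2h-x)_+^2/h^3$ is $32/(27x)$, attained at $h=3x/2$. The limit is therefore negative somewhere if $x<32r/27$ and positive everywhere if $x>32r/27$. Since $\kappa=c/x$, the claim follows.

**Part iii).** For $c=0$, (2) gives $h=\omega\tan\omega$ and $\nu_1=\tan^2\omega$, where $\omega=\omega_1\in(0,\pi/2)$. Thus $q(h)\le0$ if and only if $s\le(1-\omega/\sqrt2)\tan^2\omega$. The right-hand side is maximal at the unique root of $\sin2\omega=4(\sqrt2-\omega)$, which is $\omega\approx1.2746$. The maximum is about $1.060$, and the corresponding $h$ is about $4.177$.

For $s=0$, we have $q=(\omega^2/2-1)\tan^2\omega$. This is minimal at the unique root of $\omega\sin2\omega=2(2-\omega^2)$, where $h\approx4.386$.

The derivative of $\psi$ is $(1-s^2/\nu^2)_+$, which decreases in $s$, strictly where it is positive. Since $\nu_1$ increases in $h$, a positive minimizer of $q$ at one value of $s$ cannot exceed any minimizer at a smaller value. For $0<s<1/\kappa^\ast(0,1)$, all minimizers therefore lie between the two values of $h$ above. ∎

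### A.4 Proof of Theorem 4

Let $b=\beta-h/T$ with $|h|\le1$, so that $A=I+hL/T$ and $\|A\|\le1+|h|$. Let $\gamma_i=F\lambda_i$. Let $D_i$ be the diagonal matrix that selects the $T_i$ observed periods of unit $i$, and let $R_i=\min(R,T_i)$.

Call a $T\times R$ matrix $\Phi$ generic if all its $R\times R$ minors are nonzero. The projector $P_i=P_i(\Phi)$ onto the columns of $D_i\Phi$ then has rank $R_i$. Generic matrices are dense, so

$$Q_R^{\mathcal D}(b)=\inf_{\Phi\text{ generic}}\ \sum_i\|(D_i-P_i)A(\gamma_i+e_i)\|^2 .$$

With $v_i=(D_i-P_i)A\gamma_i$, the sum equals

$$\sum_i\|D_iAe_i\|^2-\sum_i\|P_iAe_i\|^2+\sum_i\big(\|v_i\|^2+2v_i'Ae_i\big).\tag{24}$$

Since $\|L\|_F^2\le T^2/2$, we have $\sum_ie_i'D_iLe_i=O_P(T\sqrt N)$ and, wpa1, $\sum_i\|Le_i\|^2\le NT^2$. Hence, uniformly in $h$,

$$-o_P(N)\le\sum_i\|D_iAe_i\|^2-\sum_i\|D_ie_i\|^2\le h^2N+o_P(N).\tag{25}$$

Put $Q_\ast=\sum_i\|D_ie_i\|^2-\sum_iR_i$.

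*Upper bound.* Fix $h>0$. Since $R>R^0$, we can let generic matrices converge to one whose columns include those of $AF$ and $\mathbf 1$. Along a subsequence, the $P_i$ converge to non-random projectors of rank $R_i$ whose ranges contain $D_iAF$ and $D_i\mathbf 1$. The value of (24) at these projectors bounds $Q_R^{\mathcal D}(b)$ from above. At these projectors $v_i=0$, and

$$\sum_i\|P_iAe_i\|^2=\sum_i\operatorname{tr}(P_iAA')+O_P(\sqrt N).$$

The matrix $\Omega=(\beta^{|t-t'|})$ is positive semidefinite, and $AA'\ge I+h(\Omega-I)/(\beta T)$. Because the range of $P_i$ contains $D_i\mathbf 1$, we have $\operatorname{tr}(P_i\Omega)\ge\beta^TT_i$. Both $\beta^T$ and $\sum_iT_i/(NT)$ are bounded away from zero. So there is a $c_1\in(0,1)$, independent of $h$, such that for large $T$,

$$\sum_i\operatorname{tr}(P_iAA')\ge\sum_iR_i+2c_1hN .$$

Taking $h=c_1$ and using (25), we get

$$\inf_bQ_R^{\mathcal D}(b)\le Q_\ast-c_1^2N+o_P(N).\tag{26}$$

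*Lower bound.* Fix $\varepsilon\in(0,1)$, a value $|h|\le\varepsilon$, and a generic $\Phi$. We use the Hanson–Wright inequality (Rudelson and Vershynin 2013). For a vector $e$ of independent, centered, sub-Gaussian variables, it bounds $\Pr(e'Be-\mathbb Ee'Be>x)$ by $2\exp\{-C^{-1}\min(x^2/\|B\|_F^2,\,x/\|B\|)\}$. We apply it to the block-diagonal matrix with blocks $A'P_iA$, and we apply the sub-Gaussian tail bound to $\sum_iv_i'Ae_i$. Outside an event of probability $3\exp(-\varepsilon^2N/C)$,

$$\sum_i\|P_iAe_i\|^2\le(1+\varepsilon)^2\sum_iR_i+\varepsilon N,\qquad\sum_i\big(\|v_i\|^2+2v_i'Ae_i\big)\ge-\varepsilon N.\tag{27}$$

To make this uniform, we locate every entry of every $P_i(\Phi)$ on a grid of mesh $N^{-4}$ in $[-1,1]$. If $T_i\le R$, then $P_i=D_i$. Otherwise each entry is a ratio of polynomials of degree $2R$ in $\Phi$, with positive denominator $\det(\Phi'D_i\Phi)$. The locations are thus determined by the signs of at most $3N^7$ polynomials of degree at most $2R$ in $RT$ variables.

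A family of $n$ polynomials of degree at most $d$ in $k\le n$ variables has at most $(Cdn/k)^k$ sign patterns (Pollack and Roy 1993). Choose one generic $\Phi$ for each pattern that occurs, and put $h$ on a grid of the same mesh. This gives $\exp\{O(T\log N)\}=\exp\{o(N)\}$ pairs, so (27) holds for all of them wpa1.

Replacing any $(\Phi,h)$ by its representative changes (24) by $O_P(NT^2N^{-4})=o_P(1)$. With (25), we obtain

$$\inf_{|h|\le\varepsilon}Q^{\mathcal D}_R(\beta-h/T)\ge Q_\ast-(3R+2)\varepsilon N-o_P(N).$$

Together with (26), this proves the theorem for any $\varepsilon<c_1^2/(3R+3)$. ∎
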